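# The Average Gap and the Uniform Gap in Isogeometric Analysis: A Sharp Regularity Threshold

Claude

*Autonomous unpublished manuscript*

**Table 1.** Main notation.

| Notation | Description |
|---|---|
| $\phi$, $s=\phi'$ | a reparametrization of $[0,1]$ and its derivative |
| $\mathbb S_0^p$, $\overline{\mathbb S}^p_0$ | the Dirichlet spline space and its outlier-free subspace (equal for $p\le2$) |
| $\delta_n$, $\overline\delta_n$ | the discrete gaps of these two spaces on $n$ cells |
| $\Psi$, $\gamma$ | the distribution function of the symbol and the average gap; see (2.3) |
| $\beta$ | the exponent $\frac{1-\sigma}{4(1+\sigma)}$ attached to the regularity $C^{2,\sigma}$ |

**Abstract.** We study the Galerkin discretization of the one-dimensional Dirichlet Laplacian by maximally smooth splines of fixed degree $p$, on a mesh of $n$ cells given by a reparametrization $\phi$. The average gap condition on the GLT symbol is necessary for the discrete frequencies to be uniformly separated. We determine how much separation it guarantees for the outlier-free spline space, which is the usual space when $p\le2$. If $\phi\in C^{2,1}$, the average gap and the uniform gap are equivalent. If $\phi\in C^{2,\sigma}$, $0\le\sigma<1$, is convex or concave, the average gap forces a separation of at least $c\,n^{-(1-\sigma)/(4(1+\sigma))}$. This exponent is optimal in every degree. In particular, the two conditions are not equivalent, even for linear splines and strictly concave reparametrizations.

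***Keywords:*** Isogeometric analysis, Reparametrization, Spectral symbol, Average gap, Uniform gap, Hölder regularity.

## 1 Introduction

The wave equation on $(0,1)$ can be controlled from one endpoint in any time $T>2$. The Fourier proof combines Ingham's inequality with the separation of the frequencies $k\pi$. To repeat it for a semi-discretization on $n$ cells, one needs the discrete frequencies to stay separated as $n\to\infty$. This is the *uniform gap condition*. It fails for finite differences and linear elements on uniform meshes [11]. Ervedoza, Marica and Zuazua [7] recovered uniform observability for both schemes by mapping the mesh with a suitable strictly concave diffeomorphism $\phi$.

Bianchi and Serra-Capizzano [3] approached the gap through the theory of Generalized Locally Toeplitz (GLT) sequences [8]. They isolated a necessary condition that can be read from the spectral symbol, the *average gap condition*. It holds on the class $\mathbf C_{[0,1]}$ of $C^2$ reparametrizations whose second derivative never vanishes.

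Lamsahel, El Akri and Ratnani [13] compared the two conditions in Isogeometric Analysis (IgA). For $p=1$ they bounded from below the gaps between samples of the symbol. They obtained the true gap under additional hypotheses on the discrete spectrum, for instance that the index of the smallest gap stays bounded. Their experiments show a uniform gap for $p\le2$, and its loss for some maps when $p\ge3$. These are exactly the degrees in which the spline space has boundary outliers.

This leaves a natural question. *Once the outliers are set aside, how small can the true gap be when the average gap condition holds?* Although the symbol involves only $\phi'$, the answer depends on the Hölder regularity of $\phi''$. Let $\overline\delta_n$ be the gap of the outlier-free space, and put
$$
\beta=\frac{1-\sigma}{4(1+\sigma)},\qquad 0\le\sigma\le1 .
$$
For each fixed $p\ge1$ we prove the following.

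1. If $\phi\in C^{2,\sigma}$ is convex or concave and satisfies the average gap condition, then $\overline\delta_n\ge c\,n^{-\beta}$ for large $n$ (Theorem 4.1).
2. If $\phi\in C^{2,1}$, with no convexity assumption, then $\liminf\overline\delta_n>0$ if and only if the average gap condition holds (Theorem 4.2).
3. For every $\sigma<1$ there is a strictly concave $\phi\in C^{2,\sigma}$ that satisfies the average gap condition and has $\overline\delta_n=n^{-\beta+o(1)}$ along a subsequence (Theorem 5.1). It is smooth, with $\phi''<0$, except at one endpoint. The same exponent gives the worst case inside $\mathbf C_{[0,1]}$, under fixed bounds on the $C^{2,\sigma}$ norm, on $1/\phi'$ and on the average gap (Corollary 5.1).
4. For $\sigma<1$, if convexity is simply dropped, the average gap gives no polynomial lower bound (Proposition 5.2).

The mechanism is the following. A wave of high frequency cannot enter the coarse part of the mesh, and it turns back where it meets the top of the discrete band. Near this turning point, small decrements of the cell size placed at the nodes of the wave's envelope reflect in phase. They form a mirror that nearly traps the wave, although the mesh is monotone. Monotonicity and regularity limit the strength of the mirror, and this limit is $n^{\beta}$.

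Several earlier works are related. Schemes without a band edge can have a gap on arbitrary meshes; see Ervedoza [6] and Aydın [1]. The Galerkin scheme considered here has a band edge. Level spacing near a degenerate turning point was studied by Hillairet and Marzuola [10] for potentials of power type. Castro and Zuazua [4] destroyed observability of the continuous wave equation with resonant Hölder coefficients. Our construction borrows this resonance idea, but their coefficients oscillate and ours are monotone. It is classical that an increasing coefficient tuned to the zeros of a solution can defeat the WKB approximation; see Milloux [14]. The discrete Prüfer variables of Section 3 are a variant of those in [12].

Section 2 recalls the discretization and its symbol. Section 3 reduces the eigenvalue problem to a three-term recurrence and estimates its solutions. Section 4 proves the lower bounds, and Section 5 their optimality. Section 6 contains final remarks.

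## 2 Preliminaries

### 2.1 Galerkin B-spline Discretization

A *reparametrization* is a map $\phi\in C^1([0,1])$ with $\phi(0)=0$, $\phi(1)=1$ and $s:=\phi'>0$ on $[0,1]$. We write $C^{2,0}=C^2$. Let $\mathbb S_0^p$ be the space of $C^{p-1}$ splines of degree $p$, with knots $j/n$, that vanish at $0$ and $1$. As in [13], the discrete frequencies $\pi\le\omega_1\le\omega_2\le\cdots$ are defined by
$$
\int_0^1\frac{U'V'}{s}\,dx=\omega^2\int_0^1 s\,UV\,dx\qquad\text{for all }V\in\mathbb S_0^p, \tag{2.1}
$$
with $0\ne U\in\mathbb S_0^p$. The discrete gap is $\delta_n=\min_k(\omega_{k+1}-\omega_k)$.

The *outlier-free space* $\overline{\mathbb S}_0^p$ consists of the splines whose derivatives of even order less than $p$ vanish at both endpoints; see [9, 15]. It has codimension $o_p=2\lfloor (p-1)/2\rfloor$ in $\mathbb S^p_0$ for large $n$. We denote its frequencies and its gap by $\overline\omega_k$ and $\overline\delta_n$. The min–max principle gives
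$$
\omega_k\le\overline\omega_k\le\omega_{k+o_p}. \tag{2.2}
$$

### 2.2 The Symbol and the Average Gap

Put $\tau=2-2\cos\theta$ and $h_p(\theta)=\sum_{k\in\mathbb Z}(\theta+2\pi k)^{-2p}$. The mass symbol of the cardinal B-splines is $\tau^{p+1}h_{p+1}(\theta)=G_p(\tau)$, where $G_p$ is a polynomial of degree $p$, positive on $[0,4]$, with $G_p(0)=1$. The stiffness symbol is $\tau G_{p-1}(\tau)$; see [8, Section 10.7]. Their ratio is
$$
e_p(\theta)=\frac{h_p(\theta)}{h_{p+1}(\theta)}=E(\tau),\qquad E(\tau)=\frac{\tau\,G_{p-1}(\tau)}{G_p(\tau)} .
$$
The monotonicity of $e_p$ is known [5]. We need a nondegenerate form of it.

**Lemma 2.1.** *We have $E'>0$ on $[0,4]$.*

*Proof.* For $|x|<\pi$,
$$
h_p(\pi+x)=\sum_{l\ge0}c_{p,l}\,x^{2l},\qquad c_{p,l}=\binom{2p+2l-1}{2l}Z(2p+2l),\qquad Z(r)=\sum_{m\text{ odd}}|m\pi|^{-r}.
$$
Since $Z$ is log-convex, the ratio
$$
\frac{c_{p+1,l}}{c_{p,l}}=\frac{(2p+2l)(2p+2l+1)}{2p(2p+1)}\,\frac{Z(2p+2l+2)}{Z(2p+2l)}
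$$
increases strictly with $l$. Hence $h_{p+1}/h_p$ has a positive derivative with respect to $x^2\in[0,\pi^2)$, while $\tau=2+2\cos x$ has a negative one. This proves the claim on $(0,4]$, and $E'(0)=1$. ∎

Let $t_*=\sqrt{E(4)}$. Let $\Theta$ be the inverse of $\sqrt{e_p}$ on $[0,t_*]$, extended by the value $\pi$ beyond $t_*$. The GLT symbol of (2.1) is $e_p(\theta)/s(x)^2$. The distribution function of its square root and the *average gap* are
$$
\Psi(y)=\int_0^1\Theta(ys(x))\,dx,\qquad \gamma(\phi)=\frac{\pi}{\operatorname{Lip}\Psi}. \tag{2.3}
$$
Thus $\gamma$ is the smallest slope of the monotone rearrangement of the square root of the symbol. By the *average gap condition* we mean $\gamma(\phi)>0$; compare [3] and [13, Proposition 3.1].

We use the discrete Weyl law [2], [8, Section 10.7]: for every reparametrization and every $y\geq 0$,
$$
\lim_{n\to\infty}\frac1n\,\#\{k:\ \omega_k\le ny\}=\frac{\Psi(y)}\pi . \tag{2.4}
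$$
By (2.2) it also holds for the $\overline\omega_k$. Counting the frequencies in $(ny,ny']$ gives the necessity of the average gap condition:
$$
\limsup_{n\to\infty}\overline\delta_n\le\gamma(\phi). \tag{2.5}
$$

For an interval $U\subset[0,1]$, set
$$
\Pi_U(s)=\sup_{c\in\mathbb R}\int_{U\cap\{s<c\}}\frac{dx}{\sqrt{c-s(x)}},\qquad \Pi=\Pi_{[0,1]} .
$$

**Lemma 2.2.** *The function $\Psi$ is absolutely continuous, and $\Psi'(y)=\int_0^1s\,\Theta'(ys)\,dx$ almost everywhere. With constants depending only on $p$, $\min s$ and $\max s$,*
$$
\sup_y\int_Us\,\Theta'(ys)\,dx\le C\big(|U|+\Pi_U(s)\big),\qquad \Pi(s)\le C\big(1+1/\gamma\big).
$$

*Proof.* By Lemma 2.1, $\Theta'(t)=t/(E'(\tau)\sin\theta)\asymp(t_*-t)^{-1/2}$ on $[0,t_*)$. We put $\Theta'=0$ on $[t_*,\infty)$. The formula for $\Psi'$ follows from Fubini's theorem.

Let $c=t_*/y$. If $c\le2\max s$, the integrands $s\Theta'(ys)$ and $\mathbf 1_{s<c}(c-s)^{-1/2}$ are comparable. Otherwise both are bounded. By Fatou's lemma the integral defining $\Pi$ is lower semicontinuous in $c$, so its supremum equals its essential supremum. ∎

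**Definition 2.1.** For $0\le\sigma\le1$ and $H>0$, the class $\mathbf C^\sigma(H)$ consists of the convex or concave reparametrizations for which $\|\phi\|_{C^{2,\sigma}}$, $\|1/\phi'\|_\infty$ and $1/\gamma(\phi)$ are at most $H$.

### 2.3 Coefficient Sequences

Let $x_j=j/n$ for odd $p$ and $x_j=(j-\frac12)/n$ for even $p$. Let $B_j$ be the B-spline with knots in $\mathbb Z/n$ centered at $x_j$. Extend $s$ to an even $2$-periodic function, and put
$$
K_{jk}=\frac1n\int_{\mathbb R}\frac{B_j'B_k'}s\,dx,\qquad M_{jk}=n\int_{\mathbb R}s\,B_jB_k\,dx .
$$
Odd periodic extension identifies $\overline{\mathbb S}^p_0$ with the coefficient sequences $u=(u_j)$ that are odd and $2$-periodic as functions of $x_j$. On these sequences, with $y=\omega/n$, the eigenvalue problem reads
$$
Au=0,\qquad A=K-y^2M .
$$
We write $\|\cdot\|$ for the $\ell^2$ norm over a period, and
$$
Du_j=u_j-u_{j-1},\qquad (\mathsf Tu)_j=2u_j-u_{j+1}-u_{j-1},\qquad X_j=|Du_j|+y|u_j| .
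$$
As quadratic forms, $M\asymp \mathrm{Id}$ and $K\asymp\mathsf T$. In particular $y\le C$.

Let $s_j=s(x_j)$ and $t_j=ys_j$. Replacing $s$ by the constant $s_j$ turns $A$ into
$$
A^{(j)}=s_j^{-1}\,G_p(\mathsf T)\big(E(\mathsf T)-t_j^2\big),
$$
which is a polynomial in $\mathsf T$. The derivative of $\sum u_iB_i$ has B-spline coefficients $nDu_i$. Therefore
$$
\big|\big((A-A^{(j)})u\big)_k\big|\le C\sup_{\operatorname{supp}B_k}|s-s_j|\sum_{|i-k|\le p}X_i . \tag{2.6}
$$

Choose $\varepsilon_0>0$ such that $G_p$ and $E'$ are positive on $[0,4+2\varepsilon_0]$. Fix a smooth function $b$ on $[0,\infty)$, with $b'>0$, equal to $E^{-1}$ on $[0,E(4+\varepsilon_0)]$. With $b_j=b(t_j^2)$ we have
$$
A^{(j)}=s_j^{-1}P_j(\mathsf T)(\mathsf T-b_j),\qquad P_j(\tau)=\frac{G_p(\tau)\big(E(\tau)-t_j^2\big)}{\tau-b_j}. \tag{2.7}
$$
If $b_j\le4+\varepsilon_0$, then $P_j$ is a polynomial, positive on $[0,4]$ by Lemma 2.1. Otherwise its numerator and denominator both stay away from zero on $[0,4]$. By compactness, $1/P_j$ is holomorphic and uniformly bounded on a fixed complex neighborhood of $[0,4]$. Hence $P_j(\mathsf T)^{-1}$ is a convolution whose kernel is $O(e^{-4\kappa|k|})$, for a fixed $\kappa>0$.

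Finally, define the tridiagonal operator
$$
(Ju)_j=(\mathsf Tu)_j-b_ju_j .
$$
For a constant $a$, the quantity
$$
(Du_j)^2+a\,u_ju_{j-1} \tag{2.8}
$$
is independent of $j$ when $\mathsf Tu=au$. It is comparable to $(Du_j)^2+au_j^2$ when $0\le a\le4-c$.

## 3 Analysis of the Discrete Eigenvectors

### 3.1 Reduction to a Three-Term Recurrence

In this subsection $s$ is Lipschitz. Constants depend on $p$ and on bounds for $s$, $1/s$ and $s'$. Fix $y_0>0$ such that all $b_j\le2$ when $y\le y_0$.

**Lemma 3.1.** *Let $\omega=ny$ be a frequency of $\overline{\mathbb S}^p_0$ and let $0\le\delta\le1$. Let $u$ be a combination of eigenvectors with frequencies in $[\omega,\omega+\delta]$. Then*
$$
\|Au\|\le \frac{Cy\delta}n\|u\|,\qquad \|Ju\|\le\frac{Cy}n\|u\|\le\frac{C_*}n\|u\| . \tag{3.1}
$$
*Moreover, there are a constant $\varepsilon_1>0$ and a periodic sequence $\rho\geq0$ such that*
$$
|(Ju)_j|\le\frac Cn X_j+\rho_j\quad\text{whenever }b_j\le4+\varepsilon_1,\qquad \|\rho\|\le\frac{Cy}n\Big(\delta+\frac1n\Big)\|u\| . \tag{3.2}
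$$

*Proof.* The bound on $Au$ follows from the $M$-orthogonality of the eigenvectors. Also $\|X\|\le Cy\|u\|$, because $K\asymp\mathsf T$. By (2.7), $(Ju)_j=s_j\big(P_j(\mathsf T)^{-1}A^{(j)}u\big)_j$. So (2.6) gives
$$
|(Ju)_j|\le C\sum_ke^{-3\kappa|j-k|}\Big(|(Au)_k|+\frac{X_k}n\Big), \tag{3.3}
$$
and Young's inequality completes (3.1).

Fix $j$ with $b_j\le4+\varepsilon_1$. In the norm $X$, the propagator of the constant recurrence $\mathsf Tv=b_jv$ over $r$ steps is bounded by $Ce^{\kappa|r|}$. For $y\le y_0$ this follows from (2.8), since $b_j\asymp y^2$. For $y\ge y_0$, the entries of the propagator are Chebyshev polynomials evaluated at $1-b_j/2\in[-1-\varepsilon_1/2,1]$, and it suffices to take $\varepsilon_1$ small.

Now $((\mathsf T-b_j)u)_i=(Ju)_i+(b_i-b_j)u_i$ and $|b_i-b_j|\le Cy^2|i-j|/n$. Duhamel's formula gives
$$
X_k\le Ce^{\kappa|k-j|}\Big(X_j+\sum_{|i-j|\le|k-j|}\Big(|(Ju)_i|+\frac{y^2|i-j|}n|u_i|\Big)\Big).
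$$
Inserting this in (3.3) yields the first part of (3.2), with
$$
\rho_j=C\sum_ie^{-\kappa|i-j|}\Big(|(Au)_i|+\frac{|(Ju)_i|}n+\frac{y|u_i|}{n^2}\Big).
$$
The bound on $\|\rho\|$ follows from (3.1). ∎

To study the top of the band, put
$$
v_j=(-1)^ju_j,\qquad W(x)=4-b\big(y^2s(x)^2\big),\qquad w_j=W(x_j).
$$
Then
$$
|(Ju)_j|=|(\mathsf Tv)_j-w_jv_j| . \tag{3.4}
$$
Waves propagate where $W>0$ and are evanescent where $W<0$.

### 3.2 Growth of the Solutions

Let $W$ be nondecreasing on a compact interval $U\subset[0,1]$, and assume that
$$
\|W\|_{C^{1,\sigma}(U)}\le L,\qquad W\le4-\frac1L,\qquad \sup_c\int_{U\cap\{W>c\}}\frac{dx}{\sqrt{W-c}}\le L. \tag{3.5}
$$
The next lemma says that the WKB amplitude $N_j$ can change substantially only between two levels $a_0$ and $a_1$ of $W$, and only at a limited rate.

**Lemma 3.2.** *Assume (3.5), and fix $C_1$ sufficiently large in terms of $L$. For large $n$ there are numbers $a_0,a_1$ with*
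$$
C_1/n\le a_0\le Cn^{-2/3},\qquad 1\le a_1/a_0\le n^{4\beta},
$$
*and with the following property. For $j$ in $I=\{j:\ x_j\in U,\ w_j\ge-a_0\}$, define $\vartheta_j\in(0,\pi)$, $q_j$ and $N_j$ by*
$$
\hat w_j=\max(w_j,a_0)=2-2\cos\vartheta_j,\qquad q_j=\min(\hat w_j,a_1)^{1/4},\qquad N_j^2=\frac{(Dv_j)^2}{\vartheta_j}+\vartheta_jv_j^2 .
$$
*Then $\sum_{j\in I}\vartheta_j^{-1}\le Cn$, and every real solution of $(\mathsf Tv)_j=w_jv_j$, $j\in I$, satisfies*
$$
N_j\le C\max\Big(\frac{q_j}{q_i},\frac{q_i}{q_j}\Big)N_i\qquad\text{for all }i,j\in I. \tag{3.6}
$$
*The constants depend only on $L$, $\sigma$ and $C_1$.*

*Proof.* **Step 1: the two levels.** By (3.5), $W$ is strictly increasing. Let $x_*$ minimize $|W|$ on $U$. Put $B=W'(x_*)$ and $\bar a=n^{-2\sigma/(1+\sigma)}$, so that $n\bar a=n^{4\beta}$. We distinguish two cases.

- *Flat case:* $(B/n)^{2/3}<C_1\bar a$. We take $a_0=C_1/n$ and $a_1=C_1\bar a$.
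- *Steep case:* $(B/n)^{2/3}\ge C_1\bar a$. We take $a_0=a_1=(B/n)^{2/3}$.

For $\sigma=0$ and large $n$, only the flat case occurs, and $a_1\ge4$. In both cases $a_1\ge C_1\bar a$. Since $n\bar a^{(3+\sigma)/(2+2\sigma)}=n^{(1-\sigma)/(1+\sigma)^2}\ge1$, we get
$$
B\le na_1^{3/2},\qquad C_1a_1^{\sigma/(1+\sigma)}\le na_1^{3/2}. \tag{3.7}
$$

We claim that
$$
\#\{j\in I:\ w_j\le a_0\}\le Ca_0^{-1/2}. \tag{3.8}
$$
In the flat case, (3.5) with $c=-2a_0$ shows that $\{|W|\le a_0\}$ has length at most $L\sqrt{3a_0}\le C/(n\sqrt{a_0})$. In the steep case $B=na_0^{3/2}$, and (3.7) gives $L(4a_0/B)^\sigma\le B/2$ when $C_1\ge8L$. Hence
$$
W'\ge B/2\quad\text{on }U\cap\{|x-x_*|\le4a_0/B\}. \tag{3.9}
$$
So $\{|W|\le a_0\}$ has length at most $8a_0/B=8/(n\sqrt{a_0})$. This proves (3.8).

The indices counted in (3.8) contribute at most $C/a_0\le Cn$ to $\sum\vartheta_j^{-1}$. By monotonicity, the others contribute at most $Ca_0^{-1/2}+Cn\int_{W>0}W^{-1/2}\le Cn$.

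Next, let $\sigma>0$ and $W(x)\ge a_1$. Then $x\ge x_*$ and $W(x_*)\ge0$. If $W'(x)>2B$, the length $\ell=(W'(x)/2L)^{1/\sigma}$ is at most $x-x_*$, and $W'\ge W'(x)/2$ on $[x-\ell,x]$. Thus $W(x)\ge\ell W'(x)/2$. In all cases we obtain the Glaeser-type inequality $W'\le2B+CW^{\sigma/(1+\sigma)}$. With (3.7) it gives
$$
W'\le Cna_1\sqrt W\qquad\text{on }\{W\ge a_1\}. \tag{3.10}
$$

**Step 2: Prüfer variables.** We have $\sin\vartheta_j\asymp\vartheta_j\asymp\hat w_j^{1/2}$. For a nonzero solution, set
$$
z_j=\frac{v_j-e^{-i\vartheta_j}v_{j-1}}{\sqrt{\sin\vartheta_j}},\qquad\zeta_j=\frac{\bar z_j}{z_j},\qquad\epsilon_j=\frac{\vartheta_{j+1}-\vartheta_j}{\sin\vartheta_j}\ge0 .
$$
By (2.8), $|z_j|\asymp N_j$. Since $\hat w_{j+1}-\hat w_j\le L/n$ and $\hat w_j\ge C_1/n$, the $\epsilon_j$ are small and $\hat w_{j+1}\le2\hat w_j$. Moreover
$$
\sum_j\epsilon_j^2\le\frac Cn\sum_j\frac{\hat w_{j+1}-\hat w_j}{\hat w_j^2}\le\frac C{na_0}\le C .
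$$

If $w_j\ge a_0$, the recurrence says that $v_{j+1}-e^{-i\vartheta_j}v_j=e^{i\vartheta_j}z_j\sqrt{\sin\vartheta_j}$. The imaginary part of this identity expresses $v_j$ in terms of $z_j$. Expanding $z_{j+1}$ in $\epsilon_j$, we find
$$
z_{j+1}=e^{i\vartheta_j}z_j\Big(1-\frac{i\epsilon_j}2\sin\vartheta_j-\frac{\epsilon_j}2e^{-3i\vartheta_j}\zeta_j+O(\epsilon_j^2)\Big).
$$
Consequently
$$
\log\Big|\frac{z_{j+1}}{z_j}\Big|=-\frac{\epsilon_j}2\operatorname{Re}\big(e^{-3i\vartheta_j}\zeta_j\big)+O(\epsilon_j^2),\qquad\zeta_{j+1}=e^{-2i\vartheta_j}\zeta_j+O(\epsilon_j). \tag{3.11}
$$

If $|w_j|\le a_0$, the extra term $(a_0-w_j)v_j$ changes $\log|z_{j+1}/z_j|$ by $O(\sqrt{a_0})$. By (3.8), these changes have a bounded sum. For $k<l$ we also have
$$
\sum_{k\le j<l}\epsilon_j=\log\frac{\tan(\vartheta_l/2)}{\tan(\vartheta_k/2)}+O(1)=\frac12\log\frac{\hat w_l}{\hat w_k}+O(1).
$$
Therefore $\big|\log|z_l/z_k|\big|\le\frac14\log(\hat w_l/\hat w_k)+C$. To prove (3.6), it remains to show that $\log|z_j|$ has bounded oscillation on $\{w_j\ge a_1\}$.

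**Step 3: cancellation above $a_1$.** Let $a=2^ka_1$ with $k\ge0$, and consider $\nu$ consecutive steps $j\to j+1$ with $a\le w_j<2a$. Put $d_j=w_{j+1}-w_j$. By (3.10) and (3.5),
$$
0\le d_j\le Ca_1\sqrt a,\qquad|d_j-d_l|\le Ln^{-1-\sigma}|j-l|^\sigma,\qquad\epsilon_j=\frac{d_j}{2\sin^2\vartheta_j}+O(\epsilon_j^2).
$$
In view of (3.11), we must estimate $\Sigma=\sum d_je^{-3i\vartheta_j}\zeta_j/\sin^2\vartheta_j$.

Split the steps into blocks of length $\lceil a^{-1/2}\rceil$, the last one possibly shorter. Let $\tilde d_j$ be the first value of $d$ in the block of $j$, and put $\eta=n^{-1-\sigma}a^{-\sigma/2}$. Then $|d_j-\tilde d_j|\le C\eta$, and the total variation of $\tilde d$ is at most $C\eta\nu\sqrt a$. Replacing $d$ by $\tilde d$ changes $\Sigma$ by at most $C\nu\eta/a$.

Next, by (3.11),
$$
\zeta_j=\frac{\zeta_{j+1}-\zeta_j}{e^{-2i\vartheta_j}-1}+O\Big(\frac{\epsilon_j}{\sqrt a}\Big).
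$$
On these steps $\sum\epsilon_j\le C$, so the error terms contribute at most $Ca_1/a$. The factor $e^{-3i\vartheta_j}/\big((e^{-2i\vartheta_j}-1)\sin^2\vartheta_j\big)$ has supremum and total variation $O(a^{-3/2})$, because $\vartheta_j$ is monotone. Summation by parts gives
$$
|\Sigma|\le C\Big(\frac{a_1}a+\frac{\nu\eta}a\Big)\le C\Big(2^{-k}+\frac\nu{n\sqrt a}\Big),
$$
where we used $a\ge\bar a$. The sum over $k$ is at most $C+Cn^{-1}\sum_I\vartheta_j^{-1}\le C$. ∎

## 4 From the Average Gap to the Uniform Gap

### 4.1 Convex or Concave Reparametrizations

**Theorem 4.1** (Lower bound). *Let $p\ge1$, $0\le\sigma\le1$ and $H>0$. There are $c>0$ and $n_0$, depending only on $p,\sigma,H$, such that*
$$
\overline\delta_n(\phi)\ge c\,n^{-\beta}\qquad\text{for all }\phi\in\mathbf C^\sigma(H)\text{ and }n\ge n_0 .
$$

*Proof.* By the symmetry $x\mapsto1-x$ we may assume that $\phi$ is concave. Let $\omega=ny$ and $\omega+\delta$ be consecutive frequencies, counted with multiplicity. Let $\mathcal V$ be the real plane spanned by two corresponding $M$-orthogonal eigenvectors. We suppose that $\delta\le c_0n^{-\beta}$, with $c_0$ small, and derive a contradiction for large $n$.

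**Step 1: low frequencies.** Suppose $y\le y_0$. Choose $u\in\mathcal V\setminus\{0\}$ with $u_1=0$. Oddness gives $u_0=0$. Put $Q_j=(Du_j)^2+b_ju_ju_{j-1}\asymp X_j^2$. From (2.8), (3.2) and $|b_{j+1}-b_j|\le Cy^2/n$ we get
$$
\sqrt{Q_{j+1}}\le(1+C/n)\sqrt{Q_j}+C\rho_j,\qquad Q_1=0 .
$$
Hence $y|u_j|\le C\sqrt n\,\|\rho\|$ over a period. It follows that $\|u\|\le C(\delta+1/n)\|u\|$, which is impossible.

**Step 2: the choice of a matching point.** From now on $y\ge y_0$. Then $W$ is a smooth function of $s$, with a negative derivative bounded away from zero. By Lemma 2.2, (3.5) holds on $U=[0,1]$ with $L=L(p,H)$. Apply Lemma 3.2 with $C_1\ge2C_*$.

If $I\neq\emptyset$, choose $m\in I$ such that $q_m$ is within a factor $2$ of the geometric mean of $\min q_j$ and $\max q_j$. Put $r_j=\max(q_j/q_m,q_m/q_j)$. The rest of the proof uses only the following three facts.

- **(a)** $I$ is an interval of indices, and $w_j\ge-Cn^{-2/3}$ on $I$. At the other points $x_j\in[0,1]$ we have $w_j\le-2C_*/n$.
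- **(b)** On $I$ we have $cn^{-1/2}\le\vartheta_j\le\pi$, $|w_j|\le\vartheta_j^2$, $\vartheta_{j+1}\asymp\vartheta_j$ and $\sum\vartheta_j^{-1}\le Cn$.
- **(c)** The weights $r_j$ are nondecreasing away from $m$, with $1\le r_j\le2n^{\beta/2}$. Solutions of $\mathsf Tv=wv$ satisfy $N_j/r_j\le CN_i/r_i$ whenever $i$ lies between $m$ and $j$.

**Step 3: the data at $m$ control the whole vector.** Let $u\in\mathcal V$, and compute $N_j$ from $v_j=(-1)^ju_j$. We have $X_i\le CN_i/\sqrt{\vartheta_i}$. By (3.2), (3.4), (c) and Duhamel's formula,
$$
\frac{N_j}{r_j}\le CN_m+C\sum_{i\text{ between }m\text{ and }j}\Big(\frac1{n\vartheta_i}\,\frac{N_i}{r_i}+\frac{\rho_i}{\sqrt{\vartheta_i}}\Big).
$$
The coefficients $1/(n\vartheta_i)$ are $O(n^{-1/2})$ and have a bounded sum. Gronwall's lemma and the Cauchy–Schwarz inequality give
$$
N_j\le CS\quad(j\in I),\qquad S:=n^{\beta/2}\big(N_m+\sqrt n\,\|\rho\|\big).
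$$
By (b), $\sum_Iv_j^2\le CnS^2$.

In $\mathbb Z/2n\mathbb Z$, the complement $O$ of $I$ and of its mirror image consists of at most two arcs. Summation by parts gives
$$
\sum_Ov_j(\mathsf Tv)_j\ge-\sum|v_l|\,|v_l-v_{l'}|,
$$
where the last sum runs over adjacent pairs with $l\in O$ and $l'\notin O$.

Each of these terms is at most $CS^2$. By symmetry it suffices to consider the two ends of $I$. At the left end the bound is immediate. At the right end $j$, (b), (3.2) and (3.4) give $|Dv_{j+1}|\le C\sqrt{\vartheta_j}N_j+\rho_j\le C\sqrt{\vartheta_j}\,S$, and the bound follows.

Using (a) and (3.1), we obtain
$$
\frac{2C_*}n\sum_Ov_j^2\le\|Ju\|\,\|u\|+CS^2\le\frac{C_*}n\|u\|^2+CS^2 .
$$
If $I$ were empty, the same inequality without $S$ would force $u=0$. So $I\ne\emptyset$, and
$$
\|u\|^2\le CnS^2\le Cn^{1+\beta}N_m^2+Cn^\beta(\delta+1/n)^2\|u\|^2 .
$$
For $c_0$ small and $n$ large, the last term can be absorbed. Thus
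$$
\|u\|^2\le Cn^{1+\beta}N_m^2\qquad\text{for all }u\in\mathcal V. \tag{4.1}
$$

**Step 4: a Wronskian identity.** By (4.1), the map $u\mapsto(Dv_m,v_m)$ is a bijection from $\mathcal V$ to $\mathbb R^2$. Let $u$ and $\tilde u$ have the data $(\vartheta_m^{1/2},0)$ and $(0,\vartheta_m^{-1/2})$. Then $\|u\|^2,\|\tilde u\|^2\le Cn^{1+\beta}$, and
$$
\mathcal W:=\tilde u_{m-1}u_m-u_{m-1}\tilde u_m=\pm1 .
$$

Consider the flux
$$
\Phi_l=\sum_{j<l\le k}A_{jk}(\tilde u_ju_k-u_j\tilde u_k).
$$
Since $A$ is symmetric, $\Phi_{l+1}-\Phi_l=\tilde u_l(Au)_l-u_l(A\tilde u)_l$. We also have $\Phi_1=0$. Indeed, reflection at the origin gives $\Phi_1=-\Phi_1$ for even $p$. For odd $p$ it gives $\Phi_1=-\Phi_0$, while $\Phi_1=\Phi_0$ because $u_0=\tilde u_0=0$. Hence, by (3.1),
$$
|\Phi_m|\le\frac{C\delta}n\|u\|\,\|\tilde u\|\le C\delta n^\beta\le Cc_0 . \tag{4.2}
$$

We now compute $\Phi_m$ directly. It involves only indices with $|j-m|\le p$. The data at $m$ are $O(n^{1/4})$. Moreover $\|Ju\|,\|J\tilde u\|\le Cn^{(\beta-1)/2}\le Cn^{-3/8}$, since $\beta\le\frac14$. On these indices, $u$ and $\tilde u$ therefore differ by $O(n^{-3/8})$ from the solutions of $\mathsf Tu=b_mu$ with the same data. Replacing them by these solutions, and $A$ by $A^{(m)}$, changes $\Phi_m$ by $O(n^{-1/8})$.

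Write $A^{(m)}=F(\mathsf T)$, with $F(2-2\cos\theta)=F_0+2\sum_{r\ge1}F_r\cos r\theta$. Let $b_m=2-2\cos\theta$, where $\theta$ may be complex. The two solutions satisfy $\tilde u_ju_{j+r}-u_j\tilde u_{j+r}=\mathcal W\sin(r\theta)/\sin\theta$, the quotient being a polynomial in $b_m$. Their flux is
$$
\mathcal W\sum_{r\ge1}rF_r\frac{\sin r\theta}{\sin\theta}=-\mathcal WF'(b_m)=-\mathcal W\,\frac{G_p(b_m)E'(b_m)}{s_m}.
$$
By (a) and Lemma 2.1, this is bounded away from zero. That contradicts (4.2) when $c_0$ is small. ∎

### 4.2 Equivalence for $C^{2,1}$ Reparametrizations

At the endpoint $\sigma=1$, the average gap condition itself restricts the shape of the mesh.

**Theorem 4.2** (Equivalence). *Let $p\ge1$ and let $\phi\in C^{2,1}$ be any reparametrization. Then $\liminf_{n}\overline\delta_n(\phi)>0$ if and only if $\gamma(\phi)>0$.*

*Proof.* Necessity is (2.5). Assume $\gamma>0$, so that $\Pi(s)<\infty$.

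If $s$ had an interior local maximum at $x'$, we would have $0\le s(x')-s(x)\le C(x-x')^2$ nearby. Letting $c\downarrow s(x')$ would give $\Pi(s)=\infty$. So $s$ decreases up to its minimum point $x^\circ$ and increases afterwards. If $x^\circ$ is an endpoint, Theorem 4.1 applies.

Otherwise we repeat the proof of that theorem with $\beta=0$. Step 1 does not use monotonicity, so we only need to verify (a)–(c). Apply Lemma 3.2 on $[0,x^\circ]$ and, after reflection, on $[x^\circ,1]$, with the same $C_1$. Reflection replaces $Dv_j$ by $Dv_{j+1}=Dv_j-w_jv_j$ in $N_j$, which gives an equivalent norm. Let $I$ be the union of the two index sets, take any $m\in I$, and put $r_j=1$. Since $a_0=a_1$ on each side, (a)–(c) follow once the values $\vartheta_j$ on the two sides of $x^\circ$ are shown to be comparable.

This is clear if both sides are flat, because they then have the same $a_0$. Suppose that one side is steep. Since $W'(x^\circ)=0$, we have $x_*\neq x^\circ$, and so $W(x_*)\ge0$. By (3.9), $W(x^\circ)\ge2a_0$ for that side. The level of a flat side is no larger than that of a steep side. Hence $\hat w_j\asymp W(x^\circ)$ next to $x^\circ$ on both sides. ∎

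**Corollary 4.1.** *For $p\le2$, Theorems 4.1 and 4.2 hold for the usual gap $\delta_n$. For every $p$, under the hypotheses of Theorem 4.1, the frequencies of $\mathbb S^p_0$ satisfy $\omega_{k+1+o_p}-\omega_k\ge cn^{-\beta}$.*

*Proof.* The two spaces coincide for $p\le 2$. In general, (2.2) gives $\omega_{k+1+o_p}-\omega_k\ge\overline\omega_{k+1}-\overline\omega_k$. ∎

## 5 Optimality

### 5.1 A Resonant Concave Mesh

Fix $p\ge1$ and $0\le\sigma<1$. The gaps and $\gamma$ make sense for any positive continuous $s$. Replacing $s$ by $s/\int s$ multiplies all of them by $\int s$, so we normalize only at the end.

Let $\phi_0$ be a smooth reparametrization with $\phi_0''<0$ on $[0,1]$, and let $s_0=\phi_0'$. Put
$$
f(x)=x\log^4(1/x),
$$
which belongs to $C^{0,\sigma}$. Choose $\eta<1/e$ so small that $f\le\min|s_0'|$ on $[0,\eta]$. Let $\mathcal S$ be the set of functions $s\in C^{1,\sigma}([0,1])\cap C^\infty((0,1])$ such that
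$$
s=s_0\ \text{ on }[\eta,1],\qquad -s'>f/2\ \text{ on }(0,\eta],\qquad -s'=f\ \text{ near }0 .
$$
Interpolating between $f$ and $-s_0'$ with a cutoff gives an element $s^{(1)}\in\mathcal S$ with $\|s^{(1)}-s_0\|_\infty\le C\eta$.

The inequality $-s'\ge f/2$ gives $s(x')-s(x)\ge\frac14(x^2-x'^2)\log^4(1/x)$ for $0\le x'<x\le\eta$. Splitting the integral at $x=2x'$, we get
$$
\Pi_{[0,\eta]}(s)\le\sup_{x'}\int_{x'}^\eta\frac{2\,dx}{\sqrt{x^2-x'^2}\,\log^2(1/x)}\le\frac C{\log(1/\eta)} . \tag{5.1}
$$
We may therefore make $s$ steeper near $0$ without losing the average gap.

**Proposition 5.1.** *Let $s\in\mathcal S$, $0<\varepsilon<\beta/4$ and $\xi>0$. Fix one of the spaces $\mathbb S^p_0$, $\overline{\mathbb S}^p_0$. For every sufficiently large $n$ there is $\tilde s\in\mathcal S$ such that $\tilde s-s$ is supported in $(0,\xi)$, $\|\tilde s-s\|_{C^{1,\sigma}}\le\varepsilon$, and the gap of $\tilde s$ on $n$ cells is at most $n^{-\beta+4\varepsilon}$.*

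*Proof.* Shrink $\xi$ so that $\xi\le\eta$ and $-s'=f$ on $(0,\xi)$. Put
$$
x_*=n^{-1/2+\varepsilon},\qquad\vartheta_*=n^{-\sigma/(1+\sigma)-2\varepsilon},\qquad\Lambda=\log^4n,\qquad y=t_*/s(x_*).
$$
We shall construct a function $h\ge0$, supported in $[2x_*,C\vartheta_*]$, and replace $s$ near the origin by $s-\int_0^xh$. Below, $W$ refers to this modified function. Thus $W(x_*)=0$ and $W'\asymp f+h$. Since $x\le f(x)\le\Lambda x$ on $[1/n,\eta]$,
$$
W\le-cx_*^2\ \text{ for }x\le\tfrac34x_*,\qquad W\ge cx^2\ \text{ and }\ f\le C\Lambda\sqrt W\ \text{ for }2x_*\le x\le \xi. \tag{5.2}
$$

Let $j_0$ be the first index with $x_{j_0}\ge x_*/2$. Put $v_j=0$ for $j<j_0$ and $v_{j_0}=1$, and solve $(\mathsf Tv)_j=w_jv_j$ for $j\ge j_0$. By (5.2) and comparison with a hyperbolic cosine, $v$ exceeds $\exp(cn^{2\varepsilon})$ before the point $x_*$.

Call $j>j_0$ a *node* if $v_{j-1}v_j\le0$. By Sturm comparison, any $C/\vartheta$ consecutive indices with $w_j\ge\vartheta^2$ contain a node.

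**Step 1: the mirror.** Fix $\chi_0\in C_c^\infty(0,1)$ with $0\le\chi_0\le1$ and $\int\chi_0\ge\frac12$. Let $\alpha\in(0,1)$ be a small constant, chosen in Step 2. Let $k_1$ be the first node with $x_{k_1}\ge2x_*$. Then $x_{k_1}\le3x_*$, and
$$
cx_*\le\sqrt{w_{k_1}}\le C\sqrt\Lambda\,x_*<\vartheta_* .
$$

Given $k_l$, put $\vartheta=\sqrt{w_{k_l}}$. If $\vartheta\ge\vartheta_*$, we stop and write $k_*=k_l$. Otherwise we add to $h$ the bump
$$
n^\varepsilon\vartheta\;\chi_0\big(n\vartheta(x-x_{k_l})/\alpha\big).
$$
This changes neither $w_j$ nor $v_j$ for $j\le k_l$. We then let $k_{l+1}$ be the first node of the updated solution with $k_{l+1}\ge k_l+1/\vartheta$.

The cycle from $k_l$ to $k_{l+1}$ has at most $C/\vartheta$ steps, and $n\vartheta^2\ge cn^{2\varepsilon}$. During the cycle, the term $f$ raises $W$ by at most $C\Lambda/n$, by (5.2). The bump raises it by an amount comparable to $\alpha n^{\varepsilon-1}$. Hence
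$$
\Delta_l:=w_{k_{l+1}}-w_{k_l}\asymp\alpha n^{\varepsilon-1}=o(\vartheta^2).
$$
So the process stops, with $w_{k_*}\asymp\vartheta_*^2$ and $x_{k_*}\le C\vartheta_*$. The bumps have disjoint supports, and therefore
$$
\|h\|_{C^{0,\sigma}}\le C_\alpha\,n^{\varepsilon+\sigma}\vartheta_*^{1+\sigma}\le C_\alpha\,n^{-\varepsilon}. \tag{5.3}
$$

**Step 2: the energy hardly grows.** For $j\ge k_1$, put $Q_j=(Dv_j)^2+w_jv_jv_{j-1}$. By (2.8),
$$
Q_j\asymp(Dv_j)^2+w_jv_j^2,\qquad Q_{j+1}-Q_j=(w_{j+1}-w_j)\,v_{j+1}v_j .
$$
In particular $|Q_{j+1}/Q_j-1|\le C(w_{j+1}-w_j)/w_j$. So $Q_j$ varies by a factor $1+o(1)$ over a cycle.

At a node, $|v_{k_l}|\le|Dv_{k_l}|$. On the cells that meet the bump we thus have $|v_j|\le C\alpha\sqrt{Q_{k_l}}/\vartheta$. Treating these cells and the others separately gives
$$
\log\frac{Q_{k_{l+1}}}{Q_{k_l}}\le\frac{C\alpha^2\Delta_l+C\Lambda/n}{\vartheta^2}\le\big(C\alpha^2+o(1)\big)\log\frac{w_{k_{l+1}}}{w_{k_l}},
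$$
with $C$ independent of $\alpha$. Fix $\alpha$ such that $C\alpha^2<\varepsilon$.

Let $\ell=\lfloor n\vartheta_*/\Lambda\rfloor$. We have $w_{k_*}/w_{k_1}\le n$, and $w_j\asymp\vartheta_*^2$ for $k_*\le j\le k_*+\ell+1$. With $Q=Q_{k_1}$, we conclude that
$$
Q_j\le Cn^\varepsilon Q\qquad\text{for }k_1\le j\le k_*+\ell+1 . \tag{5.4}
$$

**Step 3: a quasimode.** Take a cutoff sequence $(g_j)$ with values in $[0,1]$, equal to $1$ for $j\le k_*$ and to $0$ for $j\ge k_*+\ell$. Choose it with $|Dg|\le C/\ell$ and $|\mathsf Tg|\le C/\ell^2$. Put $\psi_j=(-1)^jg_jv_j$, a finitely supported sequence. Since $\ell\vartheta_*\ge1$, (5.4) gives
$$
\|J\psi\|^2\le1+Cn^\varepsilon Q/\ell ,
$$
where the term $1$ comes from the index $j_0-1$.

At the node $k_1$ we have $|Dv_{k_1}|\ge\sqrt Q$ and $v_{k_1}Dv_{k_1}\ge0$. Over the next $c/\sqrt{w_{k_1}}$ steps, $Dv$ changes by at most $\sqrt Q/2$. So $|v_{k_1+i}|\ge i\sqrt Q/2$ there. Together with the growth before $x_*$, this gives
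$$
\|\psi\|^2\ge\frac{cQ}{(\sqrt\Lambda\,x_*)^{3}},\qquad\|\psi\|\ge\exp(cn^{2\varepsilon}).
$$

Near the support of $\psi$ we have $w_j=o(1)$, so $P_j$ is a polynomial of degree at most $p-1$. Let $\operatorname{osc}_i$ be the oscillation of the modified $s$ on $\{|x-x_i|\le(2p+1)/n\}$. By (2.6) and (2.7),
$$
|(A\psi)_j|\le C\sum_{|i-j|\le p}\big(|(J\psi)_i|+\operatorname{osc}_i|\psi_i|\big).
$$
For $i<k_1$ we have $\operatorname{osc}_i\le C\Lambda n^{\varepsilon-1}x_*$. For $i\ge k_1$ we have $\operatorname{osc}_i\le Cn^{\varepsilon-1}\sqrt{w_i}$, and (5.4) yields
$$
\sum_{i\ge k_1}\operatorname{osc}_i^2\,\psi_i^2\le Cn^{3\varepsilon-1}\vartheta_*Q\le Cn^\varepsilon Q/\ell .
$$
Since $2\beta=\frac12-\frac\sigma{1+\sigma}$, these estimates combine to give
$$
\frac{n^2\|A\psi\|^2}{\|\psi\|^2}\le C\Lambda^{5/2}\,\frac{n^{1+\varepsilon}x_*^3}{\vartheta_*}+C\Lambda^2n^{2\varepsilon}x_*^2+Cn^2e^{-cn^{2\varepsilon}}\le C\Lambda^{5/2}n^{-2\beta+6\varepsilon}. \tag{5.5}
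$$

**Step 4: a second frequency.** Let $\chi_1$ be a smooth cutoff, equal to $1$ on $[0,\xi/4]$ and to $0$ on $[\xi/2,1]$. Let $\chi_2\ge0$ be a nonzero element of $C_c^\infty(\xi/2,\xi)$. Define
$$
\tilde s_\mu=s-\chi_1\int_0^xh+\mu\chi_2,\qquad0\le\mu\le\mu_0 .
$$
Fix $\mu_0>0$ small, independently of $n$. By (5.3), for large $n$ all these functions belong to $\mathcal S$ and lie within $\varepsilon$ of $s$ in $C^{1,\sigma}$.

The spline $\sum\psi_jB_j$ is supported in $[x_*/4,\xi/8]$. It belongs to both spline spaces, and its residual involves only interior B-splines, which are $L^2$-stable. Estimate (5.5) does not depend on $\mu$. By the spectral theorem, every $\tilde s_\mu$ has a frequency within $r=\frac12n^{-\beta+4\varepsilon}$ of $ny$. Thus, if $\omega_k(\tilde s_\mu)$ denotes the frequencies of the chosen space, the finitely many closed sets
$$
Z_k=\{\mu:\ |\omega_k(\tilde s_\mu)-ny|\le r\}
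$$
cover $[0,\mu_0]$.

For large $n$, no $Z_k$ contains both endpoints. Indeed, $y\to y_\infty=t_*/s(0)$. By min–max and (5.3), the ratios $\omega_k(\tilde s_\mu)/\omega_k(s+\mu\chi_2)$ tend to $1$ uniformly in $k$. For $\mu\in\{0,\mu_0\}$, (2.4) then shows that $\mu\in Z_k$ forces
$$
\frac{\pi k}n=\int_0^1\Theta\big(y_\infty(s+\mu\chi_2)\big)\,dx+o(1).
$$
The two integrals differ, because $y_\infty s<t_*$ on $(0,1]$ and $\Theta$ is strictly increasing on $[0,t_*]$.

Since $[0,\mu_0]$ is connected, two of the sets $Z_k$ meet. At a common point $\mu$, the gap of $\tilde s_\mu$ is at most $2r$. ∎

### 5.2 Sharpness of the Exponent

**Theorem 5.1** (Optimality). *Let $p\ge1$, $0\le\sigma<1$ and $\varepsilon>0$. Let $\phi_0$ be a smooth reparametrization with $\phi_0''<0$ on $[0,1]$. There is a reparametrization $\phi\in C^{2,\sigma}([0,1])\cap C^\infty((0,1])$, with $\phi''<0$ on $(0,1]$, such that*
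$$
\|\phi-\phi_0\|_{C^1}<\varepsilon,\qquad\gamma(\phi)>\max\big(\gamma(\phi_0)-\varepsilon,\,0\big),
$$
*and*
$$
\limsup_{n\to\infty}\frac{\log(1/\overline\delta_n(\phi))}{\log n}=\beta,\qquad\limsup_{n\to\infty}\frac{\log(1/\delta_n(\phi))}{\log n}\ge\beta .
$$

*Proof.* Starting from $s^{(1)}$, apply Proposition 5.1 repeatedly, alternating between the two spaces. At stage $m\ge2$, use $\xi=1/m$, some $\varepsilon_m\le2^{-m}\eta$ and some $n_m>n_{m-1}$. This produces $s^{(m)}$.

For fixed $n$, the gaps are continuous in $s$ for the uniform norm. We can thus take the $\varepsilon_m$ so small that all stages after the $m$-th change the gap at $n_m$ by at most $1/n_m$ in total.

The sequence converges in $C^{1,\sigma}$ to a function $s$, and it is eventually constant on each interval $[x,1]$ with $x>0$. So $s$ is smooth with $s'<0$ on $(0,1]$. It equals $s_0$ on $[\eta,1]$, satisfies (5.1), and has $\|s-s_0\|_\infty\le C\eta$. Its gap at $n_m$, in the space used at stage $m$, is at most $2n_m^{-\beta+4\varepsilon_m}$.

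By Lemma 2.2, $\gamma(\phi_0)>0$ and
$$
\operatorname{Lip}\Psi_s\le\operatorname{Lip}\Psi_{s_0}+\frac{C}{\log(1/\eta)} .
$$
For small $\eta$, the map with $\phi'=s/\int s$ therefore satisfies the first two inequalities, and both upper limits are at least $\beta$. Theorem 4.1 gives equality for $\overline\delta_n$. ∎

This map lies just outside $\mathbf C_{[0,1]}$, because $\phi''(0)=0$. Inside that class, the same exponent describes the worst case for every large $n$.

**Corollary 5.1.** *Let $p\ge1$ and $0\le\sigma<1$. For every sufficiently large $H$,*
$$
\inf\big\{\overline\delta_n(\phi):\ \phi\in\mathbf C_{[0,1]}\cap\mathbf C^\sigma(H)\big\}=n^{-\beta+o(1)}\qquad\text{as }n\to\infty .
$$

*Proof.* The lower bound is Theorem 4.1. For the upper bound, apply Proposition 5.1 to $s^{(1)}$, with $\varepsilon$ arbitrarily small. The quantities $\|\tilde s\|_{C^{1,\sigma}}$, $\|1/\tilde s\|_\infty$ and $\Pi(\tilde s)$ are bounded independently of $\varepsilon$ and $n$.

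Subtract from $\tilde s$ a sufficiently small positive multiple of $x$. This makes the derivative negative on all of $[0,1]$, does not increase $\Pi$, and changes the gap by at most $1/n$. After normalization, Lemma 2.2 shows that the resulting map belongs to $\mathbf C^\sigma(H)$ for a fixed $H$. ∎

### 5.3 The Role of Convexity

**Proposition 5.2.** *For every $p\ge1$ and $\sigma<1$ there is a reparametrization $\phi\in C^{2,\sigma}$ such that $\gamma(\phi)>0$ and $\overline\delta_n(\phi)=O(n^{-q})$ for all $q$.*

*Proof.* Take $s(x)=s^{(1)}(|2x-1|)$, up to normalization. It belongs to $C^{1,\sigma}$ and has $\Pi(s)<\infty$, so $\gamma>0$. By (2.4), for large $n$ there is a frequency $ny$ with $y$ in a fixed compact subinterval of $(t_*/\max s,\ t_*/\min s)$. Choose a corresponding eigenvector $u$ that is even or odd about $x=\frac12$.

On a fixed neighborhood of $\frac12$ we have $t_j^2\ge E(4)+c$. There, $A^{(j)}$ has an inverse with an exponentially decaying kernel. From $Au=0$ and (2.6) we get
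$$
|u_j|\le\frac Cn\sum_ke^{-c|j-k|}|u_k| .
$$
Iterating on nested neighborhoods gives $|u_j|=O(n^{-q})\|u\|$ near $\frac12$, for every $q$. Hence the sequence $\operatorname{sign}(x_j-\frac12)\,u_j$, $x_j\in[0,1]$, defines a quasimode of the opposite parity with relative residual $O(n^{-q})$. Both parity subspaces are invariant, and the claim follows. ∎

## 6 Conclusions and further comments

For outlier-free splines of any fixed degree, the symbol decides whether a $C^{2,1}$ mesh has a uniform gap. For convex or concave $C^{2,\sigma}$ meshes with $\sigma<1$, the average gap guarantees the power $n^{-\beta}$ and no better one. For $C^2$ meshes this power is $n^{-1/4}$.

The loss of the gap has a direct consequence in control. Suppose that a scalar linear output $Y$ of the semi-discrete wave equation satisfies
$$
c_n\,\mathcal E\le\int_0^T|Y(t)|^2\,dt\le C_n\,\mathcal E,\qquad c_n>0,
$$
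for all solutions, where $\mathcal E$ is the energy. Normalize the two closest modes so that their outputs are $e^{i\omega t}$ and $e^{i(\omega+\delta)t}$. Their difference has energy at least $2T/C_n$, and its output has squared norm at most $\delta^2T^3/3$. Hence $C_n/c_n\ge6/(T\delta)^2$. For the mesh of Theorem 5.1, this ratio is at least $n^{2\beta-o(1)}$ along a subsequence, whatever the output and the fixed time $T$.

Two points are not settled here. We do not know whether the factor $n^{o(1)}$ in Corollary 5.1 can be replaced by a constant. For the full space $\mathbb S_0^p$ with $p\ge3$, our lower bound separates only frequencies that are $o_p+1$ indices apart. The experiments of [13] indicate that consecutive frequencies of that space can approach each other even for smooth maps in $\mathbf C_{[0,1]}$. By Theorem 4.2, this cannot happen for such maps once the $o_p$ additional boundary conditions are imposed.
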